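# Aggregating Causal Graphs: When a Correct Majority Suffices for Adjustment Identification Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal graphs from repeated runs of an algorithm, or from several experts, are often merged into one. Suppose that all but $t$ of $k$ directed acyclic graphs have distance zero from an unknown true graph. How good a single graph can we compute from them? For a metric, a correct majority determines the truth. We show that the three adjustment identification distances behave differently, both from metrics and from one another. Under parent adjustment, the best guarantee on the fraction of wrongly inferred effects lies between $t/(2k)$ and $t/k$, and a linear-time rule attains the upper bound. Under ancestor or optimal adjustment, no constant fraction of wrong graphs can be tolerated. For ancestor adjustment, even if 99.9% of the graphs are perfect, no rule has a better worst-case guarantee than returning the empty graph. We prove that the tolerable fraction for these two distances is inverse polylogarithmic in $k$, using a connection to collective coin flipping.

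## 1 Introduction

A learned causal graph is often used to choose adjustment sets. Peters and Bühlmann (2015) therefore proposed to score it by the number of causal effects that parent adjustment gets wrong, which is the structural intervention distance (SID). Henckel et al. (2024) turned this idea into a framework with three adjustment identification distances (AIDs): the Parent-AID, the Ancestor-AID, and the Oset-AID. Between directed acyclic graphs (DAGs), the first equals the SID.

An analyst rarely has just one candidate graph. Resampling the data, restarting a search, or asking several experts produces an ensemble, from which one graph is to be reported. Under the structural Hamming distance (SHD), good candidates resemble each other, so a good majority can be found. Under an AID they need not. For example, every causal order of the true DAG gives a complete DAG at distance zero, and two such graphs may disagree on most edges. This raises a question that, to our knowledge, has not been asked: *if almost all graphs in an ensemble identify every effect correctly, can we compute one graph that identifies almost every effect correctly?*

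Earlier work on combining graphs falls into two groups. The first proposes rules. Wang and Peng (2014) minimize the average of an SHD-type metric, Debeire et al. (2023) vote on each edge, Peña (2011) keeps only shared independences, and Wu et al. (2026) weight candidates by held-out likelihood. These rules do not target an identification distance. The second group is axiomatic. Bradley et al. (2014) show that natural requirements on pooling causal judgments conflict with acyclicity. Such results exclude classes of rules but do not say how many effects the best rule must get wrong.

**Contribution.** Let $\delta=t/k<1/2$ be the fraction of graphs that may be wrong. We prove the following bounds on the smallest fraction of wrong effects that an aggregation rule can guarantee on large graphs.

| Distance | All $k$ and $t$ | If $\delta\ge C_\varepsilon(\log k)^{-1/6}$ |
|---|---|---|
| SHD | $0$ | $0$ |
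| Parent-AID (SID) | between $\delta/2$ and $\delta$ | between $\delta/2$ and $\delta$ |
| Ancestor-AID | between $\delta/2$ and $O(\delta\log^2k)$ | between $1/2-\varepsilon$ and $1/2$ |
| Oset-AID | between $\delta/6$ and $O(\delta\log^2k)$ | between $1/4-\varepsilon$ and $1/2$ |

The lower bounds hold for all rules, with no axioms or limits on computation.

**Relation to collective coin flipping.** In collective coin flipping, $k$ players seek a random bit that no small coalition controls (Ben-Or and Linial, 1989). Our impossibility result uses the influence theorem of Kahn et al. (1988), in the form due to Bourgain et al. (1992). Our $O(\delta\log^2k)$ bound adapts the resilient functions of Ajtai and Linial (1993). Neither applies directly: the output graph may leave most nodes incomparable, and the input graphs may be arbitrarily correlated.

## 2 Preliminaries

All graphs are DAGs on a set $\mathbf V$ of $p$ nodes. We write $\operatorname{Pa}$, $\operatorname{An}$, and $\operatorname{De}$ for parents, ancestors, and descendants. A node is its own ancestor and descendant. Logarithms are natural and $[k]=\{1,\dots,k\}$.

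**Valid adjustment.** We use two consequences of the adjustment criterion (Perković et al., 2018) for distinct nodes $T,Y$ in a DAG $\mathcal G$.

- **(V1)** If $\operatorname{Pa}(T,\mathcal G)\subseteq\mathbf Z\subseteq\mathbf V\setminus\operatorname{De}(T,\mathcal G)$ and $Y\notin\mathbf Z$, then $\mathbf Z$ is valid for $(T,Y)$.
- **(V2)** If $T\leftarrow U\to Y$, every valid set contains $U$. If $T\to U\to Y$, no valid set contains $U$.

**Adjustment identification distances.** Given a guess $\mathcal H$ and a pair $(T,Y)$, each strategy of Henckel et al. (2024) either claims that there is no effect or proposes an adjustment set.

- The parent strategy claims no effect if $Y\in\operatorname{Pa}(T,\mathcal H)$. Otherwise it proposes $\operatorname{Pa}(T,\mathcal H)$.
- The ancestor strategy claims no effect if $Y\notin\operatorname{De}(T,\mathcal H)$. Otherwise it proposes $\operatorname{An}(T,\mathcal H)\setminus\{T\}$.
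- The Oset strategy claims no effect if $Y\notin\operatorname{De}(T,\mathcal H)$. Otherwise it proposes
$$\mathbf O(T,Y,\mathcal H)=\operatorname{Pa}(\operatorname{Cn}(T,Y,\mathcal H),\mathcal H)\setminus\operatorname{De}(T,\mathcal H),$$
where $\operatorname{Cn}(T,Y,\mathcal H)$ contains the nodes other than $T$ on directed paths from $T$ to $Y$.

A claim of no effect is correct in the true DAG $\mathcal G$ if $Y\notin\operatorname{De}(T,\mathcal G)$. A proposed set is correct if it is valid in $\mathcal G$. The distances $d^P(\mathcal G,\mathcal H)$, $d^A(\mathcal G,\mathcal H)$, and $d^O(\mathcal G,\mathcal H)$ count the ordered pairs with a wrong answer. We normalize them by dividing by $p(p-1)$.

**Causal orders.** If one of these distances is zero, every topological order of $\mathcal H$ is one of $\mathcal G$. Indeed, let $U\to W$ in $\mathcal G$ with $W\notin\operatorname{De}(U,\mathcal H)$. Then the ancestor and Oset strategies err on $(U,W)$, and the parent strategy errs on $(W,U)$.

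On the complete DAG of a total order, the three strategies coincide. They claim no effect if $Y$ precedes $T$, and otherwise adjust for all predecessors of $T$. By (V1), the complete DAG of a topological order of $\mathcal G$ has distance zero.

## 3 Aggregation Error

### 3.1 Framework

Throughout, $1\le t<k/2$ are integers and $\delta=t/k$.

**Definition 1 (Aggregation Error).** An *ensemble* is a tuple $\mathbf H=(\mathcal H_1,\dots,\mathcal H_k)$ of DAGs on $\mathbf V$. Given a distance $d$, a DAG $\mathcal G$ is *consistent* with $\mathbf H$ if $d(\mathcal G,\mathcal H_i)=0$ for at least $k-t$ indices $i$. The *aggregation error* is
$$
e(k,t)=\limsup_{p\to\infty}\ \max_{\mathbf H}\ \min_{\mathcal H}\ \max_{\mathcal G\text{ consistent with }\mathbf H}\ \frac{d(\mathcal G,\mathcal H)}{p(p-1)},
$$
where $\mathcal H$ ranges over all DAGs on $\mathbf V$. We write $e^P$, $e^A$, and $e^O$ for the three AIDs.

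**Example 2 (Metrics Aggregate Perfectly).** For a metric such as the SHD, a consistent DAG equals a majority of the guesses, so $e(k,t)=0$.

**Example 3 (A Condorcet Cycle).** Let $k=3$ and $t=1$, and take the complete DAGs of the orders $ABC$, $BCA$, and $CAB$. Each of the one-edge graphs $A\to B$, $B\to C$, and $C\to A$ is consistent under every AID. They have no common topological order, so no DAG has distance zero from all three.

### 3.2 General Properties

The ensemble always contains enough information to identify every effect. Fix a topological order of each guess, and let $\mathbf Z_T$ be the nodes that precede $T$ in a majority of these orders. In every consistent DAG, $\mathbf Z_T$ contains all parents and no descendants of $T$. Hence $T$ has no effect on $\mathbf Z_T$, and (V1) covers all other outcomes. The aggregation error is therefore exactly the cost of having to report a graph. This cost is at least linear in $\delta$. All proofs are in the appendices.

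**Proposition 4 (Every Rule Pays for Wrong Guesses).** *We have $e^P(k,t)\ge\delta/2$, $e^A(k,t)\ge\delta/2$, and $e^O(k,t)\ge\delta/6$.*

On the empty graph, the ancestor and Oset strategies always claim no effect, which is wrong for at most half of the ordered pairs. So $e^A,e^O\le1/2$ is attained without reading the ensemble.

## 4 Aggregation under the Three Distances

### 4.1 Parent Adjustment Distance

Parent adjustment for $T$ depends only on the parents of $T$. We may thus take different parent sets from different guesses, provided that no cycle arises. The round-robin procedure, familiar from fair division, ensures this and gives each guess an equal share.

**Algorithm 1 (Round-Robin Aggregation).**

1. Compute a topological order $<_i$ of each $\mathcal H_i$.
2. Let $i$ cycle through $1,\dots,k$ until all nodes are taken. On its turn, $i$ takes the first node $T$ in $<_i$ that is not yet taken and sets $\operatorname{Pa}(T,\mathcal H)=\operatorname{Pa}(T,\mathcal H_i)$.
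3. Return $\mathcal H$.

**Proposition 5 (Round-Robin is Optimal up to a Factor of Two).** *Algorithm 1 runs in time linear in the size of the ensemble and returns a DAG $\mathcal H$. For every DAG $\mathcal G$,*
$$
d^P(\mathcal G,\mathcal H)\le\sum_{i=1}^k\min\big\{d^P(\mathcal G,\mathcal H_i),\ \lceil p/k\rceil(p-1)\big\}.
$$
*In particular, $e^P(k,t)\le\delta$.*

The algorithm does not need to know $t$, and the bound also covers guesses that are only approximately correct.

### 4.2 Ancestor and Oset Adjustment Distances

For the other two strategies, one badly placed node can enter the adjustment sets of many treatments. Our main result shows that no rule can contain this damage.

**Proposition 6 (No Constant Fraction of Wrong Guesses is Tolerable).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\delta\ge C_\varepsilon(\log k)^{-1/6}$ implies*
$$
e^A(k,t)\ge\tfrac12-\varepsilon\qquad\text{and}\qquad e^O(k,t)\ge\tfrac14-\varepsilon .
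$$
*In particular, $e^A(k,\lfloor\eta k\rfloor)\to1/2$ as $k\to\infty$, for every fixed $\eta\in(0,1/2)$.*

In the hard ensemble, nodes are points in several nested $k$-dimensional cubes, and guess $i$ sorts them by coordinate $i$. An output that handles a noticeable share of one cube must contain a pivot node with many ancestors and many descendants. We then declare a small set of guesses wrong, so that almost every node $T$ of each smaller cube has a true parent after the pivot and a true child before it. The output either omits that parent from the ancestors of $T$ or, by transitivity, includes that child.

The next result shows that the inverse polylogarithmic scale is the right one.

**Proposition 7 (A Polylogarithmic Fraction is Tolerable).** *There is an absolute constant $C$ such that every ensemble admits a complete DAG $\mathcal H$ with*
$$
d(\mathcal G,\mathcal H)\le C\delta\log^2k\cdot p(p-1)
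$$
*for each $d\in\{d^P,d^A,d^O\}$ and every consistent $\mathcal G$. In particular, $e^A(k,t)$ and $e^O(k,t)$ are at most $C\delta\log^2k$.*

The DAG-to-order distance of Henckel et al. (2024) is the Ancestor-AID to the DAG of a partial order. Our hard ensembles and the output in Proposition 7 are total orders, so all bounds on $e^A$ also hold for aggregating learned causal orders.

### 4.3 Repeated Runs of a Learner

Call a distribution over DAGs *$\eta$-reliable* for $\mathcal G$ if a draw has distance zero from $\mathcal G$ with probability at least $1-\eta$. Under a metric, independent repetition drives the failure probability to zero whenever $\eta<1/2$.

**Corollary 8 (Repetition Boosts Confidence Only for the Parent-AID).** *Fix $\eta\in(0,1/2)$ and $\varepsilon>0$.*

*a) Given $n$ independent draws from a distribution that is $\eta$-reliable for $\mathcal G$ under $d^P$, Algorithm 1 has normalized Parent-AID at most $(\eta+\varepsilon)(1+n/p)$ with probability at least $1-e^{-2n\varepsilon^2}$.*

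*b) There are $\kappa>0$ and, for arbitrarily large $p$, a distribution over DAGs with the following property. For any number of draws and any randomized rule, there is a $\mathcal G$ for which the distribution is $\eta$-reliable, yet the output has normalized Ancestor-AID at least $1/2-\varepsilon$ with probability at least $\kappa$. The same holds for the Oset-AID with $1/4-\varepsilon$.*

## 5 Discussion

The Ancestor-AID is more lenient than the Parent-AID in which graphs it counts as perfect. When graphs are combined, it is the more fragile of the two. A practitioner who merges graphs can use Algorithm 1 with parent adjustment, or report the sets $\mathbf Z_T$ of Section 3.2 in place of a graph.

Proposition 6 rules out guarantees that are uniform in the size of the ensemble. It does not describe typical ensembles: our instances are very large, and Proposition 7 shows that a constant error requires $k\ge\exp(\Omega(\delta^{-1/2}))$. It also concerns only rules that see the graphs and no data. Proposition 7 is an existence result, and we claim no efficient algorithm for it. We leave open the exact power of $\log k$, the limiting Oset constant between $1/4$ and $1/2$, and the extension to Markov equivalence classes.

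## A Additional Preliminaries

**Agreement outside a coalition.** Given total orders $<_1,\dots,<_k$ on a set and $S\subsetneq[k]$, write $U\to_SW$ if $U<_iW$ for all $i\notin S$. This is a strict partial order, and it grows with $S$.

**Faulty nodes.** Let $\prec$ be another strict partial order on the same set. A node $T$ is

- *$S$-closed* if $U\prec T$ whenever $U\to_ST$;
- *$S$-faulty* if it is not $S$-closed, or if some $U$ has $T\to_SU$ and $U\prec T$;
- *$S$-cofaulty* if it is $S$-faulty after reversing $\prec$ and all $<_i$. Explicitly, some $U$ has either $T\to_SU$ and $T\not\prec U$, or $U\to_ST$ and $T\prec U$.

Faulty and cofaulty nodes remain so when $S$ grows.

**Cited results.** We use the following three theorems.

- *Influences* (Bourgain et al., 1992). There is an absolute $c>0$ with the following property. Let $f:\Omega^k\to\{0,1\}$ have mean $\mu$ under a product measure $\nu^k$. Then for some $i$, the probability over the other coordinates that $f$ is non-constant in coordinate $i$ is at least $c\mu(1-\mu)(\log k)/k$.
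- *Boxes* (Erdős, 1964). For fixed $k$, a subset of $[N]^k$ that contains no product $C_1\times\dots\times C_k$ with all $|C_i|=k$ has size $o(N^k)$.
- *Triangles* (Mantel, 1907). A triangle-free graph on $p$ nodes has at most $p^2/4$ edges.

## B Proofs

All lower bounds use the following construction. Let $B$ carry $k$ total orders. Its *$L$-fold stack* has node set $\mathbf V=B\times[L]$. The $i$th order sorts first by copy and then by $<_i$, and $\mathcal H_i$ is its complete DAG.

For $|S|\le t$, let $\mathcal G_S$ be the DAG with edge relation $\to_S$. It is consistent with the ensemble under all three distances, and it contains every edge from an earlier to a later copy. Given an output $\mathcal H$, let $\prec$ be its proper ancestor relation. The terms closed, faulty, and cofaulty refer to the restriction of all orders to the copy containing the node.

**Lemma 9 (Faulty Nodes Give Wrong Effects).** *Let the true DAG be $\mathcal G_S$, and let $Y$ lie in a later copy than $T$.*

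*a) If $T$ is not $S$-closed, the parent strategy errs on $(T,Y)$.*

*b) If $T$ is $S$-faulty, the ancestor strategy errs on $(T,Y)$.*

*c) If $T$ is $S$-cofaulty and $M$ lies in a copy strictly between those of $T$ and $Y$, the Oset strategy errs on at least one of $(T,M)$, $(M,Y)$, and $(T,Y)$.*

*Proof.* A claim of no effect from an earlier to a later copy is wrong. Every node in the copy of $T$ is a true parent of $Y$. By (V2), a valid set for $(T,Y)$ therefore contains every $U$ in that copy with $U\to_ST$, and none with $T\to_SU$. This gives a) and b).

For c), suppose all three answers are correct. Then $T\prec M\prec Y$. Every $U$ in the copy of $T$ satisfies $M\leftarrow U\to Y$ in $\mathcal G_S$, so
$$
U\in\mathbf O(M,Y,\mathcal H)\subseteq\operatorname{Pa}(\operatorname{Cn}(M,Y,\mathcal H),\mathcal H)\subseteq\operatorname{Pa}(\operatorname{Cn}(T,Y,\mathcal H),\mathcal H).
$$
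Hence such a $U\ne T$ lies in $\mathbf O(T,Y,\mathcal H)$ exactly when $T\not\prec U$. Since $T$ is cofaulty, this set is invalid, a contradiction. ∎

*Proof of Proposition 4 (Every Rule Pays for Wrong Guesses).* Let $B=[N]^k$, where $<_i$ sorts by coordinate $i$ and breaks ties arbitrarily. For a strict partial order $\prec$ on $B$, let $A$ be the set of nodes that are $\{i\}$-closed for every $i$.

Suppose $A\supseteq C_1\times\dots\times C_k$ with $C_i=\{c_i(0)<\dots<c_i(k-1)\}$. Let $a_l$ have $i$th coordinate $c_i((l-i)\bmod k)$. For $l\in[k]$, all coordinates but the $l$th increase from $a_{l-1}$ to $a_l$. Thus $a_0\prec a_1\prec\dots\prec a_k=a_0$, which is impossible. By the box theorem, $|A|=o(|B|)$ as $N\to\infty$, uniformly in $\prec$.

Now take any $\mathcal H$ on the $L$-fold stack, and draw $S$ uniformly among the sets of size $t$. In each copy, all but $o(|B|)$ nodes fail to be $S$-closed with probability at least $\delta$. By Lemma 9, the expectations of $d^P(\mathcal G_S,\mathcal H)$ and $d^A(\mathcal G_S,\mathcal H)$ are at least $(\delta-o(1))\binom L2|B|^2$.

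The same argument applies after reversing all orders. So in expectation at least $(\delta-o(1))\binom L3|B|^3$ triples are as in Lemma 9c. Each contains a wrong pair, and a pair lies in at most $p=L|B|$ triples. Letting $N\to\infty$ and then $L\to\infty$ gives the three bounds. ∎

*Proof of Proposition 5 (Round-Robin is Optimal up to a Factor of Two).* When $i$ takes $T$, all predecessors of $T$ in $<_i$ are already taken, including its parents in $\mathcal H_i$. The order of taking is therefore a topological order of $\mathcal H$. Scanning each $<_i$ once with a pointer gives linear time.

If $i$ takes $T$, the parent strategy gives the same answers for treatment $T$ on $\mathcal H$ as on $\mathcal H_i$. Index $i$ takes at most $\lceil p/k\rceil$ nodes, which gives the inequality. For consistent $\mathcal G$, at most $t$ summands are non-zero. ∎

*Proof of Proposition 6 (No Constant Fraction of Wrong Guesses is Tolerable).* We may assume $\varepsilon<1/6$. Take $B$ from Lemma 12 in Appendix C and stack it $L=\lceil1/\varepsilon\rceil$ times. Since $\delta<1/2$, a large $C_\varepsilon$ forces $k$ to be large enough for that lemma.

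Given $\mathcal H$, apply the lemma to each copy and let $S$ be the union of the resulting sets. For large $C_\varepsilon$ we have $|S|\le t$. The number of pairs $(T,Y)$ with $T$ being $S$-faulty and $Y$ in a later copy is at least
$$
(1-5\varepsilon)\binom L2|B|^2\ge(1-6\varepsilon)\frac{p^2}2 .
$$
By Lemma 9b, $d^A(\mathcal G_S,\mathcal H)\ge(1/2-3\varepsilon)p^2$.

For the Oset-AID, choose $S$ so that the same count holds with cofaulty $T$. Among these pairs, view those answered correctly as edges of an undirected graph. A triangle would have its nodes in three distinct copies, with the earliest node cofaulty, contradicting Lemma 9c. By Mantel's theorem, at most $p^2/4$ of the pairs are correct, so $d^O(\mathcal G_S,\mathcal H)\ge(1/4-3\varepsilon)p^2$.

As $B$ can be arbitrarily large, rescaling $\varepsilon$ proves the claim. ∎

*Proof of Proposition 7 (A Polylogarithmic Fraction is Tolerable).* Let $<_i$ be a topological order of $\mathcal H_i$. Let $\mathcal H$ be the complete DAG of the order given by Lemma 14 in Appendix D. For consistent $\mathcal G$, put $S=\{i:d(\mathcal G,\mathcal H_i)\neq0\}$. Then $|S|\le t$, and $U\to_SW$ whenever $U$ is a proper ancestor of $W$ in $\mathcal G$.

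If $T$ is not $S$-misplaced in the sense of Appendix D, its predecessors include all its true parents and none of its true descendants. By (V1), all $p-1$ answers for treatment $T$ are correct. Lemma 14 bounds the number of other treatments. ∎

*Proof of Corollary 8 (Repetition Boosts Confidence Only for the Parent-AID).* For a), Hoeffding's inequality shows that at most $(\eta+\varepsilon)n$ draws are wrong with the stated probability. Apply Proposition 5.

For b), choose $k$ large, set $t=\lfloor\eta k\rfloor$, and draw uniformly from the ensemble in the proof of Proposition 6. This distribution is $\eta$-reliable for every $\mathcal G_S$ with $|S|\le t$. Every output has the stated distance from one of these at most $2^k$ graphs, and the law of the output does not depend on $S$. So $\kappa=2^{-k}$ suffices. ∎

## C Construction of the Hard Ensemble

Write $Q(N)=\{-N,\dots,N\}^k$ and let $\mathbf 1$ be the all-ones vector. Densities refer to the uniform measure. We proceed in three steps:

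- Lemma 10 shows that, ignoring few coordinates, a dense subset of a cube has points above and below most points of a smaller cube.
- Lemma 11 finds a pivot among the nodes that are closed for many groups of coordinates.
- Lemma 12 combines the two.

Lemma 10 is a variant of the coalition theorems for large alphabets (Chattopadhyay and Gurumukhani, 2026; Friedgut, 2026). Those let the function decide which value can be forced. We need both directions, which the passage to a smaller cube provides. Combining a random coalition with one obtained from influences follows Filmus et al. (2019).

**Lemma 10 (Small Coalitions Reach Dense Sets).** *Let $1\le N'<N$, $a=(N-N')/(2N+1)$, and $\varepsilon\in(0,1)$. Let $D\subseteq Q(N)$ have density at least $\beta\ge2e^{-ak/3}$. There is a set $S$ with*
$$
|S|\le2ak+O\!\left(\frac{k\log(2/\beta)}{a\varepsilon\log k}\right)
$$
*such that, for at least a $1-\varepsilon$ fraction of $y\in Q(N')$, some $z\in D$ has $z_i\le y_i$ for all $i\notin S$. The same holds with $z_i\ge y_i$.*

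*Proof.* Let $f_S(y)$ indicate that such a $z$ exists. This function is increasing and ignores the coordinates in $S$.

For uniform $z\in Q(N)$, let $E(z)=\{i:z_i>N'\}$. By Chernoff's bound, $|E(z)|>2ak$ has probability at most $e^{-ak/3}\le\beta/2$. So some $S_0$ with $|S_0|\le2ak$ satisfies $\Pr[z\in D\mid E(z)=S_0]\ge\beta/2$.

Under this conditioning, the $z_i$ with $i\notin S_0$ are independent and uniform on $\{-N,\dots,N'\}$. Let $\nu$ be the law of $\max(z_i,-N')$. Then $f_{S_0}$ has mean at least $\beta/2$ under $\nu^k$. Moreover, $\nu(-N')\ge a$, and $\nu$ is stochastically dominated by the uniform law on $\{-N',\dots,N'\}$.

Start from $S=S_0$, and suppose that $f_S$ has mean $\mu<1-\varepsilon$ under $\nu^k$. Take $i$ from the influence theorem. On each line in direction $i$ where $f_S$ is non-constant, $f_S$ vanishes at $y_i=-N'$, whereas $f_{S\cup\{i\}}$ equals one throughout. Also $f_{S\cup\{i\}}\ge f_S$ everywhere. Adding $i$ thus multiplies the mean by at least $1+ca\varepsilon(\log k)/k$.

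After $O(k\log(2/\beta)/(a\varepsilon\log k))$ steps the mean reaches $1-\varepsilon$. By monotonicity it is at least as large under the uniform measure. Negating all points gives the second claim. ∎

Now let each node $T$ of a finite set have a position $x(T)\in\mathbb Z^k$, and let $<_i$ sort by $x_i$ with arbitrary tie-breaking. Then $U\to_SW$ whenever $x_i(U)<x_i(W)$ for all $i\notin S$. Let $\prec$ be a strict partial order on the nodes.

**Lemma 11 (Closed Nodes Produce a Pivot).** *For $n\ge1$ and $\alpha\in(0,1]$ there is an integer $h=h(n,\alpha)$ such that the following holds whenever $N$ is large in terms of $k,n,\alpha$. Let $S_0,I_1,\dots,I_n$ partition $[k]$. Let $A\subseteq Q(N)$ have density at least $\alpha$, and suppose each point of $A$ is the position of a node that is $I_l$-closed for all $l\in[n]$.*

*Then there are a node $P$ and a set $D\subseteq Q(N)$ of density at least $(\alpha/(4n))^n$ with this property: for each $z\in D$ there are nodes $W_z^-\prec P\prec W_z^+$ whose positions differ from $z$ by at most $h$ in every coordinate outside $S_0$.*

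*Proof.* Write $Q=Q(N)$, and let $A_s\subseteq\mathbb Z^k$ be the set of points within $\ell_\infty$-distance $s$ of $A$.

*Choosing a scale.* Put $R=\lceil8n/\alpha\rceil$ and $h=2(3n)^R$. For large $N$ we have $|A_{(3n)^R}|\le2|Q|$. Hence some $s\in\{1,3n,\dots,(3n)^{R-1}\}$ satisfies
$$
|A_{3ns}\setminus A_s|\le 2|Q|/R\le\alpha|Q|/(4n).
$$
Let $A^*$ be the set of $z\in A$ with $z+3sl\mathbf 1\in A_s$ for all integers $|l|\le n$. For each of the $2n$ non-zero values of $l$, translation maps the points that fail injectively into $A_{3ns}\setminus A_s$. So $A^*$ has density at least $\alpha/2$.

*Pruning.* An *$l$-fibre* is a maximal set of points of $Q$ that agree outside $I_l$. Starting from $A^*$, repeatedly empty any fibre in which the current set has positive relative density below $\alpha/(4n)$. Each fibre is emptied at most once, so the total density removed is at most $\alpha/4$. A non-empty set $A^\circ$ remains.

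Fix $z^0\in A^\circ$. Consider all sequences $z^1,\dots,z^n\in A^\circ$ in which $z^l$ lies in the $l$-fibre of $z^{l-1}$. At step $l$, at least an $\alpha/(4n)$ fraction of the values on $I_l$ is available, and later steps leave these coordinates unchanged. Let $D$ be the set of points of $Q$ that agree outside $S_0$ with some endpoint $z^n$. It has the stated density.

*Building chains.* Let $P=P_0$ be a node at $z^0$ that is closed for all of $I_1,\dots,I_n$. Fix a sequence as above. For $0<|l|\le n$, the definition of $A^*$ provides a node $P_l$, closed for all of $I_1,\dots,I_n$, within distance $s$ of $z^{|l|}+3sl\mathbf 1$.

The points $z^{|l-1|}$ and $z^{|l|}$ agree outside one group $I$. From $P_{l-1}$ to $P_l$, every coordinate outside $I$ therefore increases by at least $3s-2s>0$. So $P_{l-1}\to_IP_l$, and closedness gives $P_{l-1}\prec P_l$. Take $W_z^\pm=P_{\pm n}$ and note that $(3n+1)s\le h$. ∎

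**Lemma 12 (Nested Cubes Defeat Every Partial Order).** *Fix $\varepsilon\in(0,1/6)$. For all large $k$ there are arbitrarily large sets $B$ with $k$ total orders such that the following holds. For every strict partial order $\prec$ on $B$, some $S$ with $|S|=O_\varepsilon(k(\log k)^{-1/6})$ makes at least $(1-5\varepsilon)|B|$ nodes $S$-faulty. The same holds for cofaulty nodes.*

*Proof.* Constants in this proof may depend on $\varepsilon$. Put $J=\lceil1/\varepsilon\rceil$ and $g=\lceil(\log k)^{1/6}\rceil$. Let $Q_j=Q((g+J-j)N)$ for $j\in[J]$, where $N$ is large in terms of $k$ and $\varepsilon$. Thus $Q_1\supset\dots\supset Q_J$.

Let $B=[J]\times Q_1\times\dots\times Q_J$. The node $(j,z_1,\dots,z_J)$ belongs to *population* $j$ and has position $z_j$. The populations have equal sizes, and the positions in population $j$ are uniform on $Q_j$. Order $i$ sorts by the $i$th coordinate of the position. The cubes are symmetric under negation, so it suffices to treat faulty nodes.

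Split $[k]$ into $g^2$ groups of size at most $2k/g^2$, and put $r=g\lceil\log(1/\varepsilon)\rceil<g^2$. Call a node *regular* if it is $I$-closed for all but at most $r$ groups $I$.

*Irregular nodes.* Draw $g$ groups independently and uniformly. An irregular node is closed for all drawn groups with probability at most $(1-r/g^2)^g\le\varepsilon$. So some $S^*$ of size at most $2k/g$ makes all but $\varepsilon|B|$ of the irregular nodes $S^*$-faulty.

If no population has at least an $\varepsilon$ fraction of regular nodes, we are done. Otherwise let $j$ be the smallest index of such a population.

*The pivot.* There are at most $g^{2r}$ ways to choose $r$ groups. For one such choice, at least a fraction $\alpha=\varepsilon g^{-2r}$ of population $j$ is closed for all $n=g^2-r$ other groups. Let $S_0$ be the union of the $r$ chosen groups, so that $|S_0|=O(k/g)$. The positions of these nodes have density at least $\alpha$ in $Q_j$. Lemma 11 gives a pivot $P$ and a set $D\subseteq Q_j$ of density at least $\beta=(\alpha/(4n))^n$, where
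$$
\log(2/\beta)=O(g^3\log g).
$$

*Smaller cubes.* For each $j'>j$, apply Lemma 10 in both directions to $D$ and the cubes $Q_j\supset Q_{j'}$. Here $1/(4g)\le a\le J/(2g)$, so its hypothesis holds for large $k$. Each resulting set has size
$$
O\!\left(\frac kg+\frac{kg^4\log g}{\log k}\right)=O(k/g).
$$
Let $S$ be the union of these at most $2J$ sets with $S_0$ and $S^*$. Then $|S|=O(k/g)$.

Let $T$ be a node of population $j'>j$ at position $y$. Since $h$ does not depend on $N$, we may assume that both points $y\pm(h+1)\mathbf 1$ lie in $Q_{j'}$ for all but an $\varepsilon$ fraction of $y$. Hence, for all but a $3\varepsilon$ fraction of the population, there are $z,z'\in D$ with
$$
z_i\le y_i-h-1\quad\text{and}\quad z'_i\ge y_i+h+1\qquad\text{for all }i\notin S.
$$
For such a node,
$$
W_z^+\to_ST\to_SW_{z'}^-\qquad\text{while}\qquad W_{z'}^-\prec P\prec W_z^+ .
$$
If $W_z^+\not\prec T$, then $T$ is not $S$-closed. Otherwise $W_{z'}^-\prec T$. In both cases $T$ is $S$-faulty.

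*Counting.* At most $\varepsilon|B|$ non-faulty nodes are irregular. Population $j$ has at most $\varepsilon|B|$ nodes. In every other population, at most a $3\varepsilon$ fraction is both regular and non-faulty. So at most $5\varepsilon|B|$ nodes are non-faulty. ∎

## D Merging Orders Resiliently

Fix $k$ total orders on $\mathbf V$. In this appendix, $S$ ranges over the subsets of $[k]$ of size at most $t$, and all constants are absolute.

Given an ordered partition of a node set $W$, call $u,v\in W$ a *violation* if $u\to_Sv$ but $v$ lies in an earlier part than $u$. A node is *$S$-misplaced* if it belongs to a violation. A total order is an ordered partition into singletons.

The next lemma uses region growing (Leighton and Rao, 1999) to remove clusters of nodes on which the orders behave alike. It splits the rest with random monotone formulas in the style of Ajtai and Linial (1993) and Meka (2017), selected by an exponential potential as in Raghavan (1988).

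**Lemma 13 (Resilient Splitting).** *Suppose $\delta\log^2k$ is below a sufficiently small constant. Every set $W$ of $w\ge2$ nodes has an ordered partition into parts of size at most $0.9w$, together with a union $R$ of parts of size at most $w/k^2$, such that for every $S$ the number of $S$-misplaced nodes is*
$$
O(\delta\log k)\,w+O(\delta\log^2k)\,|R| .
$$

*Proof.* Since $\delta\ge1/k$, the hypothesis makes $k$ large. Put $r=\lceil200\log k\rceil$. We may assume $\delta r\le1/20$.

Let $X(v)$ be the set of indices $i$ for which $v$ is among the last $\lfloor w/2\rfloor$ nodes of $W$ in $<_i$. Each $i$ lies in $X(v)$ for the same fraction $\theta\in[1/3,1/2]$ of the nodes, and
$$
u\to_Sv\quad\Longrightarrow\quad X(u)\subseteq X(v)\cup S. \tag{1}
$$

*Step 1: Bands.* Cut the real line into intervals of length $1/r$ with a uniformly random offset. Sort the nodes into bands by the interval containing their weight $|X(v)|/k$. By (1), both nodes of a violation have weight within $\delta$ of a cut. For some offset, at most $2\delta rw$ nodes have this property.

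If no band has more than $0.9w$ nodes, we are done with $R=\emptyset$. Otherwise let $W'$ be the large band, with weights in $[\omega,\omega+1/r]$. The mean weight is $\theta$, so $0.9\omega\le\theta\le\omega+1/r+0.1$. Hence $\omega\ge1/5$ and $\omega+1/r\le3/5$. It remains to partition $W'$.

*Step 2: Clusters.* For $c\in W'$, let $\rho_c(v)=|X(v)\setminus X(c)|/k$. Its mean over $W$ is at least $\frac13\cdot\frac25>\frac1{40}+\frac1{10}$. So fewer than $0.9w$ nodes have $\rho_c\le1/40$.

Let $R$ be the unassigned part of $W'$, and put $K(c,\rho)=\{v\in R:\rho_c(v)\le\rho\}$. Suppose some $c\in R$ has $|K(c,1/100)|\ge w/k^3$. Increase the radius from $1/100$ to at most $1/50$ in $\lfloor1/(200\delta)\rfloor$ steps of $2\delta$. The size grows by a factor of at most $k^3$ in total. So some step, with midpoint $\rho$, satisfies
$$
|K(c,\rho+\delta)|\le(1+O(\delta\log k))\,|K(c,\rho-\delta)| .
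$$
Split off $K(c,\rho)$ as the next part. By (1), both nodes of any violation between this part and the rest of $R$ lie in $K(c,\rho+\delta)\setminus K(c,\rho-\delta)$. That set has size $O(\delta\log k)|K(c,\rho)|$.

Repeating this misplaces $O(\delta\log k)w$ nodes in total. From now on $R$ is the final remainder, which satisfies
$$
|K(c,1/100)|<w/k^3\qquad\text{for all }c\in R. \tag{2}
$$

*Step 3: A random part.* Put $q=\omega^r$ and $m=\lceil12(\log k)/q\rceil$. Draw $m$ independent uniform tuples from $[k]^r$. Call $X\subseteq[k]$ *free* if no tuple has all its entries in $X$. This has probability $\varphi(|X|/k)$, where $\varphi(z)=(1-z^r)^m$.

Let $F_S^-\subseteq F\subseteq F_S^+$ be the sets of $v\in R$ for which $X(v)\cup S$, $X(v)$, and $X(v)\setminus S$ are free, respectively. All these sets of indices have weight $z\in[\omega-1/r,\omega+2/r]$. On this interval $z^r\le e^{10}q\le1/2$, so
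$$
-\log\varphi(z)=O(\log k),\qquad|(\log\varphi)'(z)|=\frac{mrz^{r-1}}{1-z^r}=O(\log^2k).
$$
Consequently there is $\lambda=O(\delta\log^2k)$, which we may assume is at most $1/8$, such that all $v\in R$ satisfy
$$
\Pr[v\in F]\ge k^{-O(1)},\qquad\Pr[v\in F_S^+\setminus F_S^-]\le\lambda\Pr[v\in F]. \tag{3}
$$

Put $b=w/k^2$ and $n=\lfloor k/2\rfloor$. Let $\mathcal E$ be the event that $|F_S^+|\le b$ for all $S$. We show that $\mathcal E$ fails with probability at most $k^{-n}$.

Call $v_1,\dots,v_n\in R$ *spread* if $v_j\notin K(v_l,1/100)$ whenever $l<j$. In that case $|X(v_j)\cap X(v_l)|/k\le\omega-1/200$, so a tuple lies in this intersection with probability at most $q(1-1/200)^r\le q/k$. By Bonferroni's inequality, a tuple lies in at least one of the sets $X(v_j)\setminus S$ with probability at least
$$
n(\omega-\delta)^r-\binom n2\frac qk\ \ge\ nq\left(1-5\delta r-\tfrac14\right)\ \ge\ \frac{nq}2 .
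$$
A given spread sequence thus lies in $F_S^+$ with probability at most $e^{-mnq/2}\le k^{-6n}$.

If $|F_S^+|>b$, then by (2) it contains at least $(b-nw/k^3)^n\ge(b/2)^n$ spread sequences. There are at most $w^n$ sequences and at most $2^k\le8^n$ sets $S$. Markov's inequality and a union bound give
$$
\Pr[\mathcal E^c]\le8^n\,\frac{w^nk^{-6n}}{(b/2)^n}=(16k^{-4})^n\le k^{-n}.
$$
With (3), it follows for large $k$ that
$$
\Pr[v\in F\text{ and }\mathcal E]\ge\tfrac12\Pr[v\in F]>0. \tag{4}
$$

*Step 4: Selecting the parts.* Let $R'\subseteq R$ be the non-empty set of nodes not yet assigned. Put $\Pi=F\cap R'$ if $\mathcal E$ occurs, and $\Pi=\emptyset$ otherwise. Let $Z_S$ count the nodes that are $S$-misplaced by the partition $(\Pi,R'\setminus\Pi)$.

Suppose $u\to_Sv$ with $v\in\Pi$ and $u\in R'\setminus\Pi$. Then $X(v)$ is free and $X(u)$ is not. By (1), $X(u)\setminus S$ is free and $X(v)\cup S$ is not. So both nodes lie in $F_S^+\setminus F_S^-$. Thus $Z_S\le b$ and $|\Pi|\le b$ always hold, and (3) and (4) give $\mathbb EZ_S\le2\lambda\,\mathbb E|\Pi|$. Since $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$,
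$$
\mathbb E\exp\big((Z_S-8\lambda|\Pi|)/b\big)\le1 .
$$

Let $M_S$ be the sum of $Z_S$ over the parts chosen so far, and define
$$
\Psi=\sum_S\exp\big((M_S-8\lambda|R\setminus R'|)/b\big).
$$
Splitting off $\Pi$ does not increase $\Psi$ in expectation. An empty $\Pi$ leaves $\Psi$ unchanged, and $\Pi$ is non-empty with positive probability. So some non-empty $\Pi$ does not increase $\Psi$. Take it as the next part, and repeat until $R'$ is empty.

Initially $\Psi\le2^k$. At the end, every $S$ therefore has $M_S\le8\lambda|R|+bk$, and $bk=w/k\le\delta w$. Adding the costs of Steps 1 and 2 proves the lemma. ∎

**Lemma 14 (One Order Serves All Coalitions).** *There is a total order on $\mathbf V$ with $O(\delta\log^2k)\,p$ nodes $S$-misplaced, for every $S$.*

*Proof.* The claim is trivial unless the hypothesis of Lemma 13 holds. Apply that lemma to $\mathbf V$, and recursively to every part with more than $\max(1,p/k)$ nodes. The recursion has depth $O(\log k)$, so the first error terms sum to $O(\delta\log^2k)p$. Parts inside a set $R$ are never split again. The sets $R$ are therefore disjoint, and the second error terms obey the same bound.

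Each remaining part with more than one node has size at most $p/k$. Assign these parts one at a time to the index in $[k]$ that has so far received the fewest nodes. No index receives more than $2p/k$ nodes. Sort each part by the order of its index. A violation within a part requires that index to lie in $S$, so at most $2\delta p$ further nodes are $S$-misplaced. ∎
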